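\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EV}{\mathcal{E}^{\mathrm{V}}_N}
\newcommand{\EG}{\mathcal{E}^{\mathrm{G}}_N}
\allowdisplaybreaks

\begin{document}

\title{Additive Gaussian Noise Is Not the Worst Case\\ in Stochastic Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact worst-case analyses of stochastic gradient methods usually constrain only the mean and the variance of the noise. We show that the structure of the noise changes the minimax risk at leading order. Consider $M$-smooth convex functions in arbitrary dimension, with initial distance at most $R$ and noise variance at most $\sigma^2$, and let the number $N$ of oracle calls grow with $(M,R,\sigma)$ fixed. If the noise may depend on the query point, the minimax expected objective gap is $(1+o(1))\sigma R/\sqrt N$. For additive Gaussian noise, we prove that the leading constant lies between $0.657$ and $0.666$. The lower bound holds for all randomized algorithms. The upper bound holds for the last iterate of the stochastic gradient method with an explicit predetermined stepsize schedule, which is therefore asymptotically within $1.3\%$ of minimax optimal. The same upper bound holds for finite sums of any fixed number of smooth convex functions. Its proof couples the method with a slower copy of itself. The exact Gaussian constant remains open.
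\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is smooth and convex. With exact gradients, the silver stepsize schedule shows that the choice of stepsizes alone can improve the convergence rate of gradient descent~\cite{AP1,AP2}. Bai, Zeng, and Zhou~\cite{BZZ} carried this design problem over to the stochastic gradient (SG) method. They studied two steps on strongly convex functions, with an unbiased oracle of bounded variance that has $n$ equally likely values at each point. They motivated this oracle by finite sums, and remarked that the resulting bounds extend to other noise distributions.

The bounded-variance model is now well understood. Its Performance Estimation Problem (PEP), which extends the deterministic framework of~\cite{DT,THG}, has exact semidefinite formulations~\cite{RCH,HO}. Multi-step silver schedules appear in~\cite{BZ1}, and the order of the best achievable rate on smooth convex functions is determined in~\cite{BZ2}. Grimmer and Shen~\cite{GS} found the exactly optimal schedule in the regime where noise dominates. It decays almost linearly to zero, and its error is $(1+o(1))\sigma R/\sqrt N$.

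This model lets an adversary choose new noise vectors at every point. Many actual oracles have no such freedom. In differentially private optimization, one fixed Gaussian distribution is added to every gradient~\cite{BST}. In a finite sum of smooth convex functions, the noise vectors at all nearly optimal points are nearly the same. One might expect this to make no difference, since Gaussian noise is asymptotically least favorable for estimating a mean under a variance bound. It is also an exact worst case for the squared distance of short-step SG methods on strongly convex functions~\cite[Proposition~1]{BZ1}. This raises a question about the oracle model itself:

\begin{center}
\begin{quote}
{\sl Does the variance of the noise determine the best achievable objective gap, or can a stepsize schedule beat the bounded-variance optimum when the noise is Gaussian or comes from a finite sum?}
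\end{quote}
\end{center}

No dual certificate of the bounded-variance PEP can give such an improvement, because each one is valid for every oracle with the prescribed variance. We use a different kind of inequality. If the noise has the same distribution everywhere, then two runs of the method can be driven by almost the same noise path while they advance at different speeds. Convexity keeps the two runs close, and this compares the distributions of the iterates at different times.

\subsection{Contributions}

We measure the expected objective gap on smooth convex functions, in the worst case over all dimensions. In every asymptotic statement, $N\to\infty$ while the smoothness constant $M$, the initial distance $R$, and the noise level $\sigma$ stay fixed.

\textbf{A schedule that beats the bounded-variance optimum.} Theorem~\ref{thm:upper} bounds the last iterate of the SG method for any positive, continuously differentiable stepsize profile followed by a short cool-down. A geometric profile has error below $0.666\,\sigma R/\sqrt N$ for all large $N$. This holds for additive Gaussian noise with unknown covariance, and for finite sums of a fixed number of $M$-smooth convex functions. Under a variance bound alone, no schedule has a leading constant below $1$~\cite{GS}.

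\textbf{A nearly matching lower bound for all algorithms.} Under isotropic Gaussian noise, no randomized algorithm has a leading constant below $\sqrt{\ln 3-2/3}>0.657$ (Theorem~\ref{thm:gauss}). Momentum, averaging, and adaptivity can thus improve on our schedule by at most $1.3\%$ at leading order. We do not close this remaining gap.

\textbf{A separation between noise models.} For the oracles of~\cite{BZZ}, with a support size that may grow with $N$, no algorithm has a leading constant below $1$ (Theorem~\ref{thm:variance}). Hence additive Gaussian noise is not least favorable. At high accuracy it requires fewer oracle calls, by a factor between $2.25$ and $2.32$.

Several ingredients have earlier sources. Coupling diffusions at different speeds is Kuwada's technique for Wasserstein estimates on heat flow~\cite{Kuw}. Our potential is a stochastic counterpart of a known estimate for gradient flow and gradient descent~\cite{AGS,TV}, and the cool-down is analyzed as in~\cite{ZG,DCMM}. Wasserstein analyses of Langevin algorithms, such as~\cite{DMM}, also exploit additive Gaussian noise, for the purpose of sampling. Our Gaussian lower bound tracks the correlation with a hidden direction, in the spirit of~\cite{CMW}. Theorem~\ref{thm:variance} applies the probabilistic zero-chains of~\cite{ACD}, with random directions as in~\cite{WS}, to a function of the type used in~\cite{NY}. We include it to make the comparison complete.

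\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use the Euclidean inner product and norm. The class $\mathcal F_{0,M}$ consists of the convex functions with $M$-Lipschitz gradient. The centered Gaussian distribution with covariance $\Sigma$ is $\mathcal N(0,\Sigma)$. The distance $W_2$ between two distributions is the minimum of $(\E\|X-Y\|^2)^{1/2}$ over their couplings $(X,Y)$.

\subsection{Organization}

Section~\ref{sec:setting} defines the oracles and the minimax risks. Section~\ref{sec:schedule} gives the schedule and the theorems, Section~\ref{sec:numerical} evaluates the bound on a family of schedules, and Section~\ref{sec:conclusion} lists open questions. The main proofs are in the appendix.

\section{Problem Setting}\label{sec:setting}

Fix $M,R,\sigma>0$. The objective $f\in\mathcal F_{0,M}$ has a minimizer $x_*$ with $\|x_*\|\le R$, and $f_*=f(x_*)$. At a query $x_k$ the oracle returns $g_k=g(x_k,\xi_k)$, where the samples $\xi_k$ are i.i.d.\ elements of a Polish space. The SG method is
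\[
x_0=0,\qquad x_{k+1}=x_k-\alpha_kg_k\quad(0\le k<N).
\]
We compare the following two noise models.

\begin{ass}[Bounded variance]\label{ass:V}
For every $x$, we have $\E g(x,\xi)=\nabla f(x)$ and $\E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{ass}

\begin{ass}[Additive Gaussian noise]\label{ass:G}
We have $g(x,\xi)=\nabla f(x)+\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\operatorname{Tr}\Sigma\le\sigma^2$.
\end{ass}

The oracle of~\cite{BZZ} is the case of Assumption~\ref{ass:V} in which $\xi$ is uniform on $[n]$. Our upper bound needs less than Assumption~\ref{ass:G}. Fix a nonnegative sequence $\omega$ with $\omega(b)\to0$ as $b\to\infty$.

\begin{ass}[Nearly additive noise]\label{ass:A}
We have $g(x,\xi)=u(x,\xi)+\zeta(\xi)$, where for every $x$,
\[
\E u(x,\xi)=\nabla f(x)\quad\text{and}\quad \E\|u(x,\xi)\|^2\le 2M(f(x)-f_*).
\]
The vector $\zeta(\xi)$ has mean zero and covariance $\Sigma$, with $\operatorname{Tr}\Sigma\le\sigma^2$. For every $b\ge1$, the distribution of $b^{-1/2}\sum_{k=1}^b\zeta(\xi_k)$ is within $W_2$-distance $\omega(b)\sigma$ of $\mathcal N(0,\Sigma)$.
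\end{ass}

\begin{remark}\label{rem:examples}
Assumption~\ref{ass:G} implies Assumption~\ref{ass:A} with $u=\nabla f$ and $\omega=0$, since $\|\nabla f\|^2\le2M(f-f_*)$.

Finite sums are covered as well. Let $f=\frac1n\sum_{i=1}^nf_i$ with $f_i\in\mathcal F_{0,M}$, let $g(x,i)=\nabla f_i(x)$ with $i$ uniform on $[n]$, and suppose that $\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\sigma^2$. Take $\zeta(i)=\nabla f_i(x_*)$. The condition on $u$ follows by averaging
\[
\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le2M\big(f_i(x)-f_i(x_*)-\ip{\nabla f_i(x_*)}{x-x_*}\big).
\]
A normalized sum of the $\zeta(\xi_k)$ is the image of a centered, normalized multinomial vector in $\R^n$ under a linear map of norm at most $\sqrt n\,\sigma$. The multinomial vector converges weakly to a Gaussian with the same covariance, and hence converges in $W_2$~\cite[Theorem~6.9]{Vil}. Therefore $\omega$ can be chosen to depend on $n$ alone. The case $f_i=f+\ip{\zeta(i)}{\cdot}$ is additive noise supported on $n$ fixed vectors.
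\end{remark}

\subsection{Minimax Risk Model}

An algorithm makes $N$ queries and returns a point $x_N$. Each query, and the output, is a measurable function of a random seed and the earlier replies. These functions may depend on $(M,R,\sigma,N,d)$. Define
\[
\EV=\inf_{\text{algorithms}}\ \sup_{d,\,f,\,g\text{ as in Assumption~\ref{ass:V}}}\E[f(x_N)-f_*],
\]
and define $\EG$ in the same way with Assumption~\ref{ass:G}. Clearly $\EG\le\EV$. The benchmark for stepsize schedules is the following result.

\begin{proposition}\label{prop:GS}
\emph{(See~\cite[Theorem~1.1 and Corollary~1.2]{GS}.)} Let $\alpha_k\ge0$ and $\Lambda_k=\sum_{i=k}^{N-1}\alpha_i$. Over all conditionally unbiased oracles with conditional variance at most $\sigma^2$, the worst-case error of the SG method is at least
\begin{equation}\label{eq:GS}
\frac{MR^2}{2(1+2M\Lambda_0)}+\frac{M\sigma^2}{2}\sum_{k=0}^{N-1}\frac{\alpha_k^2}{1+2M\Lambda_{k+1}},
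\end{equation}
with equality if all $\alpha_k\le\frac{3}{2M}$. The best schedule has worst-case error $(1+o(1))\sigma R/\sqrt N$.
\end{proposition}

The hard oracle in~\cite{GS} adds $\pm\sigma$ in a new coordinate at each call. For positive stepsizes, the call number can be read from the support of the iterate. Thus~\eqref{eq:GS} is attained under Assumption~\ref{ass:V} with only $n=2$ values.

\section{Stepsize Schedule}\label{sec:schedule}

A \emph{profile} is a continuously differentiable function $\eta:[0,1]\to(0,\infty)$. Given a profile and $\delta\in(0,1]$, put $T=\lfloor N/(1+\delta)\rfloor$ and $K=N-T$, and set
\begin{equation}\label{eq:schedule}
\alpha_k=\frac{R}{\sigma\sqrt T}\cdot
\begin{cases}
\eta(k/T)&\text{if }0\le k<T,\\[2pt]
\delta\,\dfrac{N-k}{K+1}&\text{if }T\le k<N.
\end{cases}
\end{equation}
The last $K$ steps form the cool-down. The schedule uses neither $M$ nor $\Sigma$.

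Our bound is simplest when the profile is viewed as a function of the cumulative stepsize. Let $s(t)=\int_0^t\eta$ and $H=s(1)$, and define $v:[0,H]\to(0,\infty)$ by $v(s(t))=\eta(t)$. Set
\begin{equation}\label{eq:Phi}
\Phi(\eta)=\frac1{4H}\left[1+Hv(H)+\int_0^H\left(v(s)+\frac{(v(s)+sv'(s))^2}{4v(s)}\right)ds\right].
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $M,R,\sigma,\omega$, a profile $\eta$, and $\delta\in(0,1]$. The SG method with schedule~\eqref{eq:schedule} satisfies
\[
\limsup_{N\to\infty}\ \frac{\sqrt N}{\sigma R}\ \sup\ \E[f(x_N)-f_*]\le\sqrt{1+\delta}\left(\Phi(\eta)+\frac\delta2\right).
\]
The supremum is over all dimensions, all objectives as in Section~\ref{sec:setting}, and all oracles satisfying Assumption~\ref{ass:A}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The last term in the integral in~\eqref{eq:Phi} is the cost of coupling the run with a copy whose cumulative stepsize grows at relative speed $\lambda<1$. Over a short interval, the two runs receive approximately Gaussian noise with amplitudes proportional to $\sqrt{v(s)}$ and $\sqrt{\lambda v(\lambda s)}$. These two noise vectors can be aligned, so that their mean squared difference is of order $(1-\lambda)^2$. The hard oracle of Proposition~\ref{prop:GS} prevents this, because it gives the two runs orthogonal noise.

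For an individual schedule, the two noise models can differ by an arbitrarily large factor. For~\eqref{eq:schedule}, the lower limit of~\eqref{eq:GS}, in units of $\sigma R/\sqrt N$, is at least
\[
\frac14\int_0^H\frac{v(s)}{H-s+\delta^2/2}\,ds.
\]
This diverges as $\delta\to0$, while the bound in Theorem~\ref{thm:upper} tends to $\Phi(\eta)$.
\end{remark}

We propose a geometric profile $\eta(t)=\eta_0q^t$ with $q\in(0,1)$. Here $v$ is affine, with $v(0)=\eta_0$ and $v(H)=q\eta_0$, so that $v+sv'=2v-\eta_0$. Since $\int_0^Hds/v=1$, we obtain
\begin{equation}\label{eq:geometric}
H=\frac{\eta_0(1-q)}{\ln(1/q)}\qquad\text{and}\qquad
\Phi(\eta)=\frac{1+2qH\eta_0+\eta_0^2/4}{4H}.
\end{equation}
The choice
\begin{equation}\label{eq:choice}
\eta(t)=\tfrac43\left(\tfrac27\right)^t,\qquad\delta=10^{-4}
\end{equation}
gives $\Phi(\eta)=\frac{91}{240}\ln\frac72+\frac4{21}<0.66549$. The bound in Theorem~\ref{thm:upper} is then below $0.6656$. The next theorem shows that, under Gaussian noise, no algorithm does much better.

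\begin{theorem}\label{thm:gauss}
Let $c_0=\sqrt{\ln3-2/3}=0.6572\ldots$\,. For all $M,R,\sigma>0$ and $N\ge1$,
\[
\EG\ge c_0\frac{\sigma R}{\sqrt N}-\frac{3c_0^2\sigma^2}{2MN}.
\]
This holds even if the covariance is known to be $\frac{\sigma^2}{d}I_d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

In contrast, no algorithm improves the leading term of Proposition~\ref{prop:GS} under a variance bound alone.

\begin{theorem}\label{thm:variance}
For fixed $M,R,\sigma>0$, we have $\liminf_{N\to\infty}\sqrt N\,\EV/(\sigma R)\ge1$. This remains true if $\xi$ is required to be uniform on a finite set, whose size may depend on $N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:variance}.
\end{proof}

Together, these bounds answer the question in the introduction.

\begin{theorem}\label{thm:main}
For fixed $M,R,\sigma>0$,
\[
0.657<\liminf_{N\to\infty}\frac{\sqrt N\,\EG}{\sigma R}
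\le\limsup_{N\to\infty}\frac{\sqrt N\,\EG}{\sigma R}<0.666,
\qquad\text{whereas}\qquad
\lim_{N\to\infty}\frac{\sqrt N\,\EV}{\sigma R}=1.
\]
For all sufficiently large $N$, the SG method with~\eqref{eq:schedule} and~\eqref{eq:choice} has worst-case error at most $1.013\,\EG$ under Assumption~\ref{ass:G}. For each fixed $n$ and all sufficiently large $N$, its error is at most $0.666\,\sigma R/\sqrt N$ on every finite sum of $n$ functions as in Remark~\ref{rem:examples}.
\end{theorem}
\begin{proof}
The limit for $\EV$ follows from Proposition~\ref{prop:GS} and Theorem~\ref{thm:variance}. The other claims follow from Remark~\ref{rem:examples}, Theorems~\ref{thm:upper} and~\ref{thm:gauss}, and $0.6656/c_0<1.013$.
\end{proof}

\begin{remark}
As $\epsilon\to0$, reaching error $\epsilon$ takes $(1+o(1))(\sigma R/\epsilon)^2$ calls under Assumption~\ref{ass:V}. Under Assumption~\ref{ass:G}, the number of calls is eventually smaller by a factor between $2.25$ and $2.32$. This compares the best guarantees in two models. It does not say that our schedule is faster than linear decay by that factor under Gaussian noise, since linear decay may also benefit from the structure of the noise.
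\end{remark}

\section{Numerical Evaluation}\label{sec:numerical}

Minimizing~\eqref{eq:geometric} over $\eta_0$ gives the constant
\[
c(q)=\left(\frac{q\ln(1/q)}{2(1-q)}+\frac{\ln^2(1/q)}{16(1-q)^2}\right)^{1/2}.
\]
Table~\ref{tab:c} evaluates this formula; no simulations are involved. The guarantee changes little for $q$ between $1/5$ and $1/2$. Even the constant profile, which is the limit $q\to1$, has constant $3/4$ and beats the bounded-variance optimum.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$q=\eta(1)/\eta(0)$&$1$&$1/2$&$1/3$&$2/7$&$1/5$&$1/10$\\
\midrule
$c(q)$, rounded up&$0.7500$&$0.6832$&$0.6667$&$0.6655$&$0.6739$&$0.7329$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the leading constant for geometric profiles, as $\delta\to0$. The Gaussian lower bound for all algorithms is $0.6572$.}\label{tab:c}
\end{table}

\section{Conclusion}\label{sec:conclusion}

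For smooth convex minimization, the variance of the noise does not determine the leading term of the minimax objective gap. Additive Gaussian noise lowers it by about one third, and a predetermined stepsize schedule asymptotically comes within $1.3\%$ of the lower value. The same guarantee holds on smooth convex finite sums of fixed size. For stepsize design, such sums are therefore strictly easier than the finite-support oracle used to model them.

We have not determined the exact Gaussian constant, or shown that the corresponding limit exists. Our upper bound is asymptotic. It is uniform over noise distributions that share a rate $\omega$ in the central limit theorem, and leaves open arbitrary additive noise in growing dimension. It would also be useful to know whether the cool-down can be dropped, and to find the corresponding constants for the objective gap under strong convexity.

\begin{thebibliography}{99}\small
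\bibitem{AP1} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72(2), 2025.
\bibitem{AP2} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 213:1105--1118, 2025.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{ACD} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.
\bibitem{BZZ} L.~Bai, Y.~Zeng, and B.~Zhou. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917, 2025.
\bibitem{BZ1} L.~Bai and B.~Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
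\bibitem{BZ2} L.~Bai and B.~Zhou. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
\bibitem{BST} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. In \emph{COLT}, 2020.
\bibitem{DCMM} A.~Defazio, A.~Cutkosky, H.~Mehta, and K.~Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.
\bibitem{DMM} A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20(73), 2019.
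\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem{HO} H.~Hu and Y.~Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831, 2026.
\bibitem{Kuw} K.~Kuwada. Space-time Wasserstein controls and Bakry--Ledoux type gradient estimates. \emph{Calc. Var. Partial Differential Equations}, 54:127--161, 2015.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RCH} A.~Rubbens, S.~Colla, and J.~M. Hendrickx. Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466, 2025.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
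\bibitem{TV} M.~Teboulle and Y.~Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. \emph{Math. Program.}, 201:63--96, 2023.
\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM J. Optim.}, 35(3):2182--2201, 2025.
\end{thebibliography}

\newpage
\section{Appendix}

Replacing $f(x)$ by $f(Rx)/(\sigma R)$ and $g(x,\xi)$ by $g(Rx,\xi)/\sigma$ changes $(M,R,\sigma)$ to $(MR/\sigma,1,1)$. It preserves all three assumptions, divides errors by $\sigma R$, and multiplies stepsizes by $\sigma/R$. We therefore take $R=\sigma=1$ in all proofs.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

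Assume $f_*=0$, and write
\[
F_k=\E f(x_k),\qquad D_k=\E\|x_k-x_*\|^2,\qquad G_k=\E\|g_k\|^2\qquad(0\le k\le N).
\]
Here $g_N$ is an extra reply used only in the analysis. Fix $\lambda\in(0,1)$ and put $\varepsilon=1-\lambda$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$. They may depend on $(M,\omega,\eta,\delta,\lambda)$, but they are uniform in the dimension, the objective, the oracle, and all indices.

We need three lemmas. The first collects standard estimates.

\begin{lemma}\label{lem:basic}
We have $\max_kG_k=O(1)$, $\sum_{k<N}\alpha_kF_k=O(1)$, and $\sum_{k\le N}(G_k-1)_+=o(T)$. If $0\le p\le p'\le T$ and $y$ is a square-integrable function of $\xi_0,\dots,\xi_{p-1}$, then
\begin{equation}\label{eq:basic}
\E\|x_{p'}-y\|^2+2\sum_{k=p}^{p'-1}\alpha_k\big(F_k-\E f(y)\big)\le\E\|x_p-y\|^2+\sum_{k=p}^{p'-1}\alpha_k^2+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Unbiasedness and convexity give, for $k\ge p$,
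\begin{equation}\label{eq:onestep}
\E\|x_{k+1}-y\|^2\le\E\|x_k-y\|^2-2\alpha_k\big(F_k-\E f(y)\big)+\alpha_k^2G_k.
\end{equation}
By Assumption~\ref{ass:A}, $G_k\le(1+\sqrt{2MF_k})^2\le2+4MF_k$. For large $N$ we have $4M\alpha_k\le1$, so taking $y=x_*$ gives $D_{k+1}\le D_k-\alpha_kF_k+2\alpha_k^2$. Since $\sum_k\alpha_k^2=O(1)$, both $D_k$ and $\sum_k\alpha_kF_k$ are $O(1)$. So are $F_k\le MD_k/2$ and $G_k$.

All but $O(T^{3/4})$ of the stepsizes exceed $T^{-3/4}$. Therefore $\sum_{k\le N}F_k=O(T^{3/4})$, and the Cauchy--Schwarz inequality gives $\sum_k(G_k-1)_+=o(T)$. Summing~\eqref{eq:onestep} and using $\alpha_k^2=O(1/T)$ proves~\eqref{eq:basic}.
\end{proof}

The second lemma is the main step. Let $k(r)=\max\{k\le T:s(k/T)\le r\}$, and define
\[
T'=k(\lambda H),\qquad A=\sum_{k<T}\alpha_kF_k,\qquad A'=\sum_{k<T'}\alpha_kF_k,\qquad
C_\lambda=\int_0^H\Big(\sqrt{v(s)}-\sqrt{\lambda v(\lambda s)}\Big)^2ds.
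\]

\begin{lemma}\label{lem:coupling}
Two runs $(x_k)_{k\le T}$ and $(x'_k)_{k\le T'}$ of the SG method can be coupled so that
\[
\E\|x_T-x'_{T'}\|^2+2\varepsilon\Big(A-\frac{A'}{\lambda}\Big)\le C_\lambda+o(1).
\]
\end{lemma}
\begin{proof}
\textbf{Blocks.} Let $B=\lceil T^{9/10}\rceil$ and $\tau=H/B$. Put $p_j=k(j\tau)$ and $p'_j=k(\lambda j\tau)$, so that $p_0=p'_0=0$, $p_B=T$, and $p'_B=T'$. For $0\le j<B$, define
\[
I_j=\{p_j,\dots,p_{j+1}-1\},\quad I'_j=\{p'_j,\dots,p'_{j+1}-1\},\quad
h_j=\sum_{k\in I_j}\alpha_k,\quad h'_j=\sum_{k\in I'_j}\alpha_k.
\]
The profile is continuous and positive, so $\sqrt T\alpha_k=v(j\tau)+o(1)$ on $I_j$ and $\sqrt T\alpha_k=v(\lambda j\tau)+o(1)$ on $I'_j$. Hence, up to factors $1+o(1)$,
\begin{equation}\label{eq:blocks}
|I_j|=\frac{T\tau}{v(j\tau)},\qquad|I'_j|=\frac{\lambda T\tau}{v(\lambda j\tau)},\qquad h_j=\sqrt T\,\tau,\qquad h'_j=\lambda\sqrt T\,\tau.
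\end{equation}
In particular, every block has $\Theta(T^{1/10})$ indices.

\textbf{The coupling.} Let $Z_j=|I_j|^{-1/2}\sum_{k\in I_j}\zeta(\xi_k)$, and define $Z'_j$ from the samples $(\xi'_k)_{k\in I'_j}$ of the second run. Both distributions are within $o(1)$ of $\mathcal N(0,\Sigma)$ in $W_2$. Draw $(Z_j,Z'_j)$ from a coupling with $\E\|Z_j-Z'_j\|^2=o(1)$. Then draw each of the two blocks of samples from its conditional distribution given its normalized sum. Do this independently for different $j$. Each run receives i.i.d.\ samples, so each has the distribution of the SG method.

Put $S_j=\sum_{k\in I_j}\alpha_k\zeta(\xi_k)$ and $U_j=\sum_{k\in I_j}\alpha_ku(x_k,\xi_k)$, and define $S'_j$ and $U'_j$ likewise. By~\eqref{eq:blocks}, the vector $S_j-\sqrt{\tau v(j\tau)}\,Z_j$ is a sum of the independent centered vectors $\zeta(\xi_k)$ with coefficients $o(T^{-1/2})$. Its second moment is therefore $o(\tau)$. The same holds for $S'_j-\sqrt{\lambda\tau v(\lambda j\tau)}\,Z'_j$. Since $\E\|Z_j\|^2\le1$, summing over $j$ produces a Riemann sum:
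\begin{equation}\label{eq:S}
\sum_j\E\|S_j-S'_j\|^2\le C_\lambda+o(1).
\end{equation}
The Cauchy--Schwarz inequality and Assumption~\ref{ass:A} give
\begin{equation}\label{eq:U}
\sum_j\E\|U_j\|^2\le2M\Big(\max_jh_j\Big)\sum_{k<T}\alpha_kF_k=o(1),
\end{equation}
and similarly for $U'_j$.

\textbf{The distance between the runs.} Set $\Delta_j=x_{p_j}-x'_{p'_j}$. Then $\Delta_0=0$ and
\[
\Delta_{j+1}=\Delta_j-(U_j-U'_j)-(S_j-S'_j).
\]
The vectors $S_j$ and $S'_j$ are centered and independent of $\Delta_j$. Expand the square and sum over $j$. Applying Minkowski's inequality with~\eqref{eq:S} and~\eqref{eq:U} yields
\begin{equation}\label{eq:Delta}
\E\|\Delta_B\|^2+2\sum_j\E\ip{\Delta_j}{U_j-U'_j}\le C_\lambda+o(1).
\end{equation}
For $k\in I_j$, the sample $\xi_k$ is independent of $(x_k,\Delta_j)$. Indeed, this pair depends only on earlier blocks and on the first run's earlier samples in $I_j$. Thus $\E\ip{\Delta_j}{u(x_k,\xi_k)}=\E\ip{\Delta_j}{\nabla f(x_k)}$. Smoothness between $x_k$ and $x_{p_j}$, together with convexity between $x_k$ and $x'_{p'_j}$, gives
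\[
\ip{\Delta_j}{\nabla f(x_k)}\ge f(x_{p_j})-f(x'_{p'_j})-\frac M2\|x_k-x_{p_j}\|^2.
\]
Lemma~\ref{lem:basic} implies $\E\|x_k-x_{p_j}\|^2=O(h_j^2)=O(T^{-4/5})$. The same argument applies with the two runs exchanged. Since $\sum_k\alpha_k=O(T^{1/2})$, we obtain
\begin{equation}\label{eq:drift}
\sum_j\E\ip{\Delta_j}{U_j-U'_j}\ge\sum_j(h_j-h'_j)(F_{p_j}-F_{p'_j})-o(1).
\end{equation}

For $k\in I_j$, smoothness also gives $|F_k-F_{p_j}|=O(T^{-2/5}\sqrt{F_k}+T^{-4/5})$. By the Cauchy--Schwarz inequality, $\sum_k\alpha_k\sqrt{F_k}=O(T^{1/4})$. Hence $\sum_jh_jF_{p_j}=A+o(1)$, and likewise $\sum_jh'_jF_{p'_j}=A'+o(1)$. These are bounded sums of nonnegative terms. By~\eqref{eq:blocks},
\[
h_j-h'_j=(\varepsilon+o(1))h_j=(\varepsilon/\lambda+o(1))h'_j.
\]
The right-hand side of~\eqref{eq:drift} is therefore $\varepsilon(A-A'/\lambda)+o(1)$. Substituting this into~\eqref{eq:Delta} proves the lemma.
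\end{proof}

The third lemma treats the cool-down by the moving-comparator argument of~\cite{ZG,DCMM}.

\begin{lemma}\label{lem:cool}
Let $\beta=\delta/\sqrt T$. If $y$ is a square-integrable function of $\xi_0,\dots,\xi_{T-1}$, then
\[
F_N\le\E f(y)+\frac{\E\|x_T-y\|^2}{2\beta(K+1)}+\frac{\beta}{2(K+1)}\sum_{k=T}^NG_k.
\]
\end{lemma}
\begin{proof}
Let $w_k=(K+1)/(N-k)$. Then $w_{T-1}=1$, and $w_k\alpha_k=\beta$ for $T\le k<N$. Define $y_T=y$ and $w_ky_{k+1}=w_{k-1}y_k+(w_k-w_{k-1})x_k$. For $T\le k\le N$, put
\[
z_k=w_{k-1}(x_k-y_k)\quad\text{and}\quad Q_k=w_{k-1}\big(f(x_k)-f(y_k)\big).
\]
Then $z_{k+1}=z_k-\beta g_k$, and we define $z_{N+1}$ by the same rule. Convexity gives
\[
Q_k\le\ip{\nabla f(x_k)}{z_k}\quad\text{and}\quad Q_{k+1}\ge Q_k+w_k\big(f(x_{k+1})-f(x_k)\big).
\]
Since $(N-k)w_k=K+1$, the second inequality implies $\sum_{k=T}^NQ_k\ge(K+1)(f(x_N)-f(y))$. The first implies $2\beta\,\E Q_k\le\E\|z_k\|^2-\E\|z_{k+1}\|^2+\beta^2G_k$. Summing over $k$ completes the proof.
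\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $P=A-A'$, $V_0=\int_0^{\lambda H}v$, and $V_1=\int_{\lambda H}^Hv$. Since $\eta(t)^2\,dt=v(s)\,ds$, the sums of $\alpha_k^2$ over $[0,T')$ and $[T',T)$ tend to $V_0$ and $V_1$. Thus~\eqref{eq:basic} with $y=x_*$ gives
\begin{equation}\label{eq:two}
D_{T'}+2A'\le1+V_0+o(1)\qquad\text{and}\qquad2P\le D_{T'}-D_T+V_1+o(1).
\end{equation}
For any vectors $a$ and $b$,
\[
\|a\|^2-\|b\|^2=2\ip a{a-b}-\|a-b\|^2\le\varepsilon\|a\|^2+\frac\lambda\varepsilon\|a-b\|^2.
\]
Apply this to $a=x'_{T'}-x_*$ and $b=x_T-x_*$ under the coupling of Lemma~\ref{lem:coupling}. Because $A-A'/\lambda=P-\varepsilon A'/\lambda$, we get
\[
D_{T'}-D_T\le\varepsilon(D_{T'}+2A')-2\lambda P+\frac\lambda\varepsilon C_\lambda+o(1).
\]
Combining this with~\eqref{eq:two} gives
\[
2(1+\lambda)P\le\varepsilon(1+V_0)+V_1+\frac\lambda\varepsilon C_\lambda+o(1).
\]

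Let $l$ be a deterministic index that minimizes $F_k$ over $T'\le k<T$. The stepsizes in this range sum to $\sqrt T(\varepsilon H+o(1))$. Therefore
\[
\sqrt T\,F_l\le\Phi_\lambda+o(1),\qquad\text{where}\quad
\Phi_\lambda=\frac{1+V_0+V_1/\varepsilon+\lambda C_\lambda/\varepsilon^2}{2(1+\lambda)H}.
\]
By the choice of $l$, inequality~\eqref{eq:basic} with $(p,p',y)=(l,T,x_l)$ gives $\E\|x_T-x_l\|^2\le V_1+o(1)$. Now apply Lemma~\ref{lem:cool} with $y=x_l$. Since $K/T\to\delta$, Lemma~\ref{lem:basic} yields
\[
\sqrt T\,F_N\le\Phi_\lambda+\frac{V_1}{2\delta^2}+\frac\delta2+o(1).
\]

Take the supremum over instances and the upper limit in $N$, using $N/T\to1+\delta$. The schedule does not depend on $\lambda$, so we may then let $\lambda\to1$. In this limit, $V_0\to\int_0^Hv$, $V_1\to0$, and $V_1/\varepsilon\to v(H)$. Differentiating $\sqrt{\lambda v(\lambda s)}$ at $\lambda=1$ gives
\[
\frac{C_\lambda}{\varepsilon^2}\to\int_0^H\frac{(v(s)+sv'(s))^2}{4v(s)}\,ds.
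\]
Hence $\Phi_\lambda\to\Phi(\eta)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Both lower bounds use a standard fact: a few exact linear measurements do not reveal a random direction in high dimension.

\begin{lemma}\label{lem:measure}
Let $w$ be uniform on a centered sphere of radius at most one in an $m$-dimensional subspace. Let $q_1,\dots,q_k$ have norm at most one. Suppose that each $q_i$ is a measurable function of $\ip w{q_1},\dots,\ip w{q_{i-1}}$. Then $\E\max_i\ip w{q_i}^2\le k/m$.
\end{lemma}
\begin{proof}
We may assume that $k<m$ and that the $q_i$ lie in the subspace. Let $\Pi_i$ be the projection onto the span of $q_1,\dots,q_i$. Whenever a new vector is dependent on the earlier ones, add another direction, so that the ranges are nested and $\Pi_i$ has rank $i$. By induction and rotational invariance, the vector $w-\Pi_iw$ is uniform on a sphere in a subspace of dimension $m-i$, given the first $i$ measurements. Hence
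\[
\E\|w-\Pi_{i+1}w\|^2=\Big(1-\frac1{m-i}\Big)\E\|w-\Pi_iw\|^2.
\]
It follows that $\E\|\Pi_kw\|^2\le k/m$. Finally, $|\ip w{q_i}|\le\|\Pi_kw\|$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{The objectives.} Fix $0<\Gamma<c_0/\sqrt N$. For a unit vector $e\in\R^d$, define
\begin{align*}
\mathcal C_e&=\{\gamma(w-e):0\le\gamma\le\Gamma,\ w\perp e,\ \|w\|\le\sqrt2\},\\
f_e(x)&=\max_{p\in\mathcal C_e}\Big\{\ip p{x-e}-\frac{\|p\|^2}{2M}\Big\}.
\end{align*}
The set $\mathcal C_e$ is compact and convex, and it contains zero. Thus $f_e$ is convex and nonnegative, with $f_e(e)=0$. Its gradient is the projection of $M(x-e)$ onto $\mathcal C_e$, so $f_e\in\mathcal F_{0,M}$.

Write $x=ae+x^\perp$ with $x^\perp\perp e$. The component of the maximizer orthogonal to $e$ is a nonnegative multiple of $x^\perp$. Therefore
\begin{equation}\label{eq:grad}
\nabla f_e(x)=\mu x^\perp-\gamma e=\mu x-(\gamma+\mu a)e,\qquad
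0\le\gamma\le\Gamma,\quad0\le\mu\|x^\perp\|\le\sqrt2\,\Gamma.
\end{equation}
The numbers $\gamma$ and $\mu$ depend only on $a$ and $\|x\|$; we set $\mu=0$ if $x^\perp=0$. We use two consequences:
\begin{align}
a^2\le J\|x^\perp\|^2&\ \Longrightarrow\ |\gamma+\mu a|\le\Gamma(1+\sqrt{2J}),\label{eq:signal}\\
a^2\le2\|x^\perp\|^2&\ \Longrightarrow\ f_e(x)\ge\Gamma\big(1-a+\sqrt2\|x^\perp\|\big)-\frac{3\Gamma^2}{2M}\ge\Gamma-\frac{3\Gamma^2}{2M}.\label{eq:value}
\end{align}

\textbf{A scalar recursion.} Since $\int_0^2(1+\sqrt{2J})^{-2}dJ=c_0^2$, there is $J_0>0$ such that $N\Gamma^2<\int_{J_0}^2(1+\sqrt{2J})^{-2}dJ$. Define
\[
\theta_k=\Gamma(1+\sqrt{2J_k})\quad\text{and}\quad J_{k+1}=J_k+\theta_k^2.
\]
The integrand is decreasing, so its integral over $[J_k,J_{k+1}]$ is at most $\Gamma^2$. Consequently, $J_N<2$.

\textbf{An auxiliary experiment.} Fix an algorithm, and draw $e$ uniformly from the unit sphere. Let all $\xi_k,\xi'_k\sim\mathcal N(0,I_d/d)$ be independent, and put $o_k=\theta_ke+\xi_k$. At the query $x_k$, compute $a_k=\ip e{x_k}$ and the coefficients $(\gamma_k,\mu_k)$ in~\eqref{eq:grad}. Let $r_k$ be the point of $[-1,1]$ nearest to $(\gamma_k+\mu_ka_k)/\theta_k$, and reply with
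\[
\mu_kx_k-r_ko_k+\sqrt{1-r_k^2}\,\xi'_k.
\]
Given $e$, the seed, and the past, the vector $-r_k\xi_k+\sqrt{1-r_k^2}\,\xi'_k$ has distribution $\mathcal N(0,I_d/d)$. These vectors are therefore i.i.d.\ and independent of $e$ and the seed. Use them as the noise in a true run of the algorithm on $f_e$. By~\eqref{eq:grad}, \eqref{eq:signal}, and induction, the true and auxiliary runs coincide on the event
\[
\mathcal G=\{a_k^2\le J_k\|x_k^\perp\|^2\text{ for all }0\le k\le N\text{ in the auxiliary run}\}.
\]

\textbf{The probability of $\mathcal G$.} Fix $k\le N$. Put $J=J_k-J_0=\sum_{i<k}\theta_i^2$ and $Y=\sum_{i<k}\theta_io_i$, and let $\Pi$ be the projection onto the span of $Y$. Given $e$, the vector $Y-Je$ has distribution $\mathcal N(0,JI_d/d)$. Hence $\|\Pi e\|^2\to J/(1+J)$ in probability as $d\to\infty$.

Condition on $o_0,\dots,o_{k-1}$, all the $\xi'_i$, and the seed. The density of $e$ on the sphere is then proportional to $\exp(d\ip Ye)$. After further conditioning on $\Pi e$, the remainder $e-\Pi e$ is uniform on a sphere in $Y^\perp$. The points $x_0,\dots,x_k$ depend on this remainder only through its inner products with the preceding queries. Apply Lemma~\ref{lem:measure} to these points after normalizing the nonzero ones. For every fixed $\iota>0$, with probability tending to one,
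\[
|a_k|\le\Big(\sqrt{J/(1+J)}+\iota\Big)\|x_k\|.
\]
Since $J<J_k$, a small enough $\iota$ gives $a_k^2\le\frac{J_k}{1+J_k}\|x_k\|^2$. This is equivalent to $a_k^2\le J_k\|x_k^\perp\|^2$. A union bound over $k$ shows that $\PP(\mathcal G)\to1$ as $d\to\infty$, uniformly over algorithms.

On $\mathcal G$, the bound~\eqref{eq:value} applies to the output because $J_N<2$. Since $f_e\ge0$, averaging over $e$ and letting $d\to\infty$ gives $\EG\ge\Gamma-3\Gamma^2/(2M)$. Finally, let $\Gamma\uparrow c_0/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

\begin{proof}
Fix $\iota>0$ and an integer $L>(1+\iota)/\iota^2$. Set
\[
n=\lceil(1+\iota)N/L\rceil,\qquad\gamma=n^{-1/2},\qquad c=10\gamma^2/M,
\]
and take $N$ large enough that $\gamma\le M/10$.

\textbf{The objective.} Split $\R^{Lm}$ into $L$ blocks of dimension $m$. Independently draw a uniform unit vector $e_j$ in each block $j\in[L]$. Define the convex functions
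\[
\ell_0=0,\qquad\ell_j(x)=\gamma\big(L^{-1/2}-\ip{e_j}x\big)-3cj\quad(j\in[L]),\qquad
\ell_{L+1}(x)=2\gamma\big(\sqrt{1+\|x\|^2}-2\big).
\]
With the maximum taken over probability vectors $\pi$, let
\[
f(x)=\max_\pi\Big\{\sum_{j=0}^{L+1}\pi_j\ell_j(x)-\frac c2\|\pi\|^2\Big\}.
\]
This function is convex. The maximizer $\pi(x)$ is the projection of $\ell(x)/c$ onto the simplex, and $\nabla f=\sum_j\pi_j\nabla\ell_j$. In particular,
\begin{equation}\label{eq:inactive}
\ell_j(x)\le\ell_i(x)-c\text{ for some }i\quad\Longrightarrow\quad\pi_j(x)=0.
\end{equation}
The Jacobian of $\ell$ has squared norm at most $5\gamma^2$, and $\nabla\ell_{L+1}$ is $2\gamma$-Lipschitz. Thus $\nabla f$ is Lipschitz with constant $5\gamma^2/c+2\gamma\le M$.

We have $f\ge\max_j\ell_j-c/2\ge-c/2$. At the unit vector $x_*=L^{-1/2}\sum_je_j$, every $\ell_j$ with $j\ge1$ is at most $-c$. Hence $f(x_*)=f_*=-c/2$, and
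\begin{equation}\label{eq:gap}
f(x)-f_*\ge\max_j\ell_j(x).
\end{equation}

\textbf{The oracle.} Let $i(x)$ be the smallest $i\in[L+1]$ such that $|\ip{e_j}x|\le c/\gamma$ for all $i\le j\le L$. By~\eqref{eq:inactive}, $\pi_j(x)=0$ for $i(x)<j\le L$. If $\|x\|\ge6$, then $\ell_{L+1}(x)\ge\gamma(\|x\|+2)$, and so $\pi_j(x)=0$ for every $j\in[L]$. For $\xi$ uniform on $[n]$ and $i=i(x)\le L$, define
\[
g(x,\xi)=\nabla f(x)-\gamma\pi_i(x)\big(n\mathbf 1\{\xi=1\}-1\big)e_i.
\]
If $i(x)=L+1$, return the exact gradient. This oracle is unbiased, and its variance is at most $\gamma^2(n-1)\le1$.

These formulas express $g(x,\xi)$ as a multiple of $x$ plus a combination of the $e_j$. The coefficients depend only on $\xi$, $\|x\|$, and the numbers $\ip{e_j}x$. The coefficient of $e_{i(x)}$ vanishes unless $\xi=1$.

\textbf{The progress of an algorithm.} Let $\nu_k=|\{t<k:\xi_t=1\}|$. In an auxiliary run, delete from reply $k$ all terms $e_j$ with $j>\nu_{k+1}$. Fix $j$, and condition on the samples, the seed, and the other directions. Every point $x_k$ with $\nu_k<j$ then depends on $e_j$ only through inner products with earlier queries. By Lemma~\ref{lem:measure}, the following holds with probability tending to one as $m\to\infty$:
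\[
|\ip{e_j}{x_k}|\le c/\gamma\quad\text{whenever }k\le N,\ \|x_k\|<6,\text{ and }\nu_k<j\le L.
\]
On this event, every query has $i(x_k)\le\nu_k+1$ or $\|x_k\|\ge6$. Thus all deleted terms are zero, and the auxiliary run equals the true run. If also $\nu_N<L$, then~\eqref{eq:gap} with $j=L$ or $j=L+1$ gives
\[
f(x_N)-f_*\ge\gamma/\sqrt L-(3L+1)c.
\]

The variable $\nu_N$ is binomial with mean at most $L/(1+\iota)$. Chebyshev's inequality gives $\PP(\nu_N\ge L)\le(1+\iota)/(\iota^2L)$. Since $\sqrt N\gamma/\sqrt L\to(1+\iota)^{-1/2}$ and $c=O(1/N)$, we conclude that
\[
\liminf_{N\to\infty}\sqrt N\,\EV\ge\frac1{\sqrt{1+\iota}}\Big(1-\frac{1+\iota}{\iota^2L}\Big).
\]
Letting $L\to\infty$ and then $\iota\to0$ proves the theorem.
\end{proof}

\end{document}
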